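# Smooth Adaptive Robot Navigation from Every Initial Condition under Unknown 2nd-order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to steer a fully actuated robot with unknown 2nd-order dynamics to a goal in a known workspace with obstacles. Existing smooth time-invariant controllers converge only from almost all initial conditions, because obstacles create unwanted equilibria. We use one scalar controller state to place all of these equilibria at the goal position. Combined with a high-gain adaptation law, this gives a smooth time-invariant controller that avoids collisions and converges to the goal from *every* initial condition, in every connected open free space, under arbitrary bounded force disturbances.

We assume that position and velocity are measured, that the input is unconstrained and acts through an unknown positive definite matrix, and that the order of growth of the unknown forces in the velocity is known. No gain condition is needed. The input remains bounded, and the clearance and the integral squared error obey bounds that do not depend on the dynamics. The adaptive gain is bounded for time-invariant, locally Lipschitz forces, but may diverge under persistent disturbances. In sphere worlds, a dead-zone variant keeps it bounded and attains any prescribed accuracy despite sufficiently small measurement noise.

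## 1 Introduction

Feedback motion planning treats obstacle avoidance and control as a single problem. Its classical tool is the navigation function of Koditschek and Rimon, constructed first for sphere worlds [1] and then for star worlds [2]. The gradient flow of such a function is safe and reaches the goal from all points outside a set of measure zero.

Verginis and Dimarogonas [3] carried this guarantee over to uncertain dynamics. Their main result, Theorem 1 of [3], concerns a point mass in a sphere world, with unknown mass and an unknown analytic friction force bounded by $\alpha\|v\|$. It gives safety, bounded signals and convergence from almost all initial conditions, provided that one gain exceeds $\alpha/2$ and the obstacles have sufficiently thin regions of influence. With a bounded disturbance, their analysis does not guarantee that the robot ends near the goal. Later reactive designs [4, 5] allow more general obstacles and local sensing. They assume a known double integrator and are also almost global.

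The exceptional set has a topological origin. Continuous time-invariant feedback cannot make a point of a noncontractible space globally asymptotically stable [1, 6], even with additional controller states [7]. Global results therefore usually rely on hybrid feedback [8–11], which has also been combined with adaptation to constant parameters [12]. Other schemes track a reference generated by a hybrid virtual system, assuming a known model [13], or track a planned trajectory with a time-dependent funnel controller [14]. Time-varying fields have been designed for single integrators [15].

The obstruction forces extra equilibria to exist, but it does not determine the robot's position at them. We exploit this freedom to improve Theorem 1 of [3] in four respects, with a controller that is still smooth and time-invariant.

1. The robot converges to the goal from **every** initial state of the robot and the controller.
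2. The free space is **any known connected open set**. For sphere worlds the controller is in closed form.
3. The inertia and the forces may be **unknown functions of time and state**, subject to Assumption 1 below, and there is no gain condition. Convergence is exact under every bounded force disturbance.
4. The clearance and the integral squared error obey bounds that are **independent of the dynamics** and of the initial velocity.

The input is always bounded. For the plants in Theorem 1 of [3], and more generally under Assumption 2 below, the adaptive gain is bounded as well. To our knowledge, no earlier smooth time-invariant controller achieves item 1 among obstacles with uncertain dynamics. We prove global convergence rather than global asymptotic stability, which remains impossible.

Several ingredients have precedents. A virtual coordinate removes the singular points of path-following fields in [16]. An auxiliary variable deforms a navigation function in [10], where it also jumps. Quaternion feedback has two equilibria that represent one attitude [6]. We move points by the homogeneity lemma [17, §4]. The adaptation law belongs to the high-gain family of [18, 19], and its reciprocal gain resembles funnel control [20], where a diverging gain is known to be compatible with a bounded input [21].

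Section 2 fixes notation and Section 3 formulates the problem. Section 4 contains the controller and its analysis. Section 5 treats star worlds and robot teams, Section 6 shows that two restrictions of the result are unavoidable, and Section 7 closes with open questions.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B(a,r)$ for a closed ball, and $D\Psi$ for a Jacobian. Smooth means $C^\infty$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(s)=1$ for $|s|\le\frac12$, $\chi(s)=0$ for $|s|\ge1$, and $|\chi'|\le3$.

Solutions are understood in the sense of Carathéodory and need not be unique. Relations involving time derivatives hold almost everywhere. We use two elementary facts about a locally absolutely continuous function $N$.

- **(F1)** If $\dot N\le0$ whenever $N>c$, then $N(t)\le\max\{N(t_0),c\}$ for $t\ge t_0$.
- **(F2)** If $N\ge0$ is integrable on $[t_0,\infty)$ and $\dot N$ is bounded above, then $N(t)\to0$.

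## 3 Problem Statement

Let the free space $\mathcal F\subset\mathbb R^n$, $n\ge2$, be a known connected open set, and let $x_{\rm d}\in\mathcal F$ be the goal. The robot obeys
$$\dot x=v,\qquad \dot v=G(t,x,v)\big(u-f(t,x,v)\big),\tag{1}$$
where $x$ and $v$ are measured and $u\in\mathbb R^n$ is the input. The matrix $G$ and the force $f$ are unknown. The designer fixes a smooth function $\omega:\mathbb R^n\to\mathbb R$ with $\omega(0)=1$ and $\omega(v)\ge1+\|v\|^2$.

**Assumption 1.** *The functions $G$ and $f$ are measurable in $t$ and continuous in $(x,v)$. For each compact $K\subset\mathcal F$ there are unknown constants $\gamma,\Gamma,\alpha>0$ such that*
$$\xi^\top G\xi\ge\gamma\|\xi\|^2,\qquad\|G\|\le\Gamma,\qquad\|f\|\le\alpha\,\omega(v)$$
*for all $t\ge t_0$, $x\in K$ and $v,\xi\in\mathbb R^n$.*

The choice $\omega=1+\|v\|^2$ covers fully actuated Euler–Lagrange systems with unknown inertia, Coriolis and gravity terms, continuous drag of at most quadratic growth, and bounded measurable disturbances. The choice $\omega=\exp(\|v\|^2)$ covers all polynomial growth rates at once.

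The next assumption is used only to bound the adaptive gain.

**Assumption 2.** *There are an unknown vector $b\in\mathbb R^n$ and an unknown function $\bar d\in L^2[t_0,\infty)$ such that, on each compact subset of $\mathcal F\times\mathbb R^n$ and for some constant $\ell$,*
$$\|f(t,x,v)-b\|\le\ell\big(\|x-x_{\rm d}\|+\|v\|\big)+\bar d(t).$$

Every time-invariant, locally Lipschitz $f$ satisfies Assumption 2 with $b=f(x_{\rm d},0)$. The model $m\dot v+f_0(x,v)+mg=u$ of [3], where $\|f_0\|\le\alpha\|v\|$, satisfies both assumptions with $G=I/m$, $f=f_0+mg$ and $b=mg$.

**Problem 1.** *Using only $\mathcal F$, $x_{\rm d}$ and $\omega$, find a smooth time-invariant dynamic feedback such that*
$$x(t)\in\mathcal F\ \text{ for all }t\ge t_0,\qquad (x(t),v(t))\to(x_{\rm d},0),$$
*for every plant satisfying Assumption 1 and every initial state of the robot and the controller.*

## 4 Main Results

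We start from a potential that may have saddles and even spurious local minima.

**Definition 1.** *An admissible potential is a smooth function $\phi:\mathcal F\to\mathbb R_{\ge0}$ that has compact sublevel sets, has only nondegenerate critical points, and vanishes exactly at $x_{\rm d}$.*

We need the following explicit form of the homogeneity lemma [17].

**Proposition 1.** *For each $p\in\mathcal F$ there are diffeomorphisms $T_p^\lambda$ of $\mathcal F$, $\lambda\in[0,1]$, jointly smooth in $(\lambda,x)$, such that $T_p^0$ is the identity and $T_p^1(x)=x+p-x_{\rm d}$ near $x_{\rm d}$.*

*Proof.* Join $x_{\rm d}$ to $p$ by a path in $\mathcal F$. Choose $\varrho>0$ so that all balls of radius $\varrho$ centered on the path lie in $\mathcal F$. Choose points $a_0=x_{\rm d},a_1,\dots,a_{\bar l}=p$ on the path with $\|a_l-a_{l-1}\|\le\varrho/6$, and set
$$h_l^\lambda(x):=x+\lambda\,\chi\!\left(\frac{\|x-a_{l-1}\|}{\varrho}\right)(a_l-a_{l-1}),\qquad T_p^\lambda:=h_{\bar l}^\lambda\circ\dots\circ h_1^\lambda .$$
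The term added to $x$ has Lipschitz constant at most $\frac12$, so $h_l^\lambda$ is a diffeomorphism of $\mathbb R^n$. It is the identity outside $B(a_{l-1},\varrho)$, so it maps $\mathcal F$ onto itself. Finally, $h_l^1$ translates $B(a_{l-1},\varrho/2)$ onto $B(a_l,\varrho/2)$. ∎

A *sphere world* is an open ball $\{\|x\|<r_0\}$ from which $M$ disjoint closed balls $B(c_j,r_j)$ contained in it have been removed. For such a space, let $d_0(x):=r_0-\|x\|$ and $d_j(x):=\|x-c_j\|-r_j$. Take any $\tau>0$ such that the sets $\{x\in\mathbb R^n:d_j(x)\le\tau\}$, $0\le j\le M$, are disjoint and do not contain $x_{\rm d}$. Define
$$\beta(s):=\frac{\tau-s}{s}\exp\Big(-\frac{s}{\tau-s}\Big)\quad(0<s<\tau),\qquad\beta(s):=0\quad(s\ge\tau).$$
This function is smooth and tends to $\infty$ as $s\to0$. On $(0,\tau)$ it satisfies $\beta'<0<\beta''$, since it is the increasing convex function $\sigma\exp(-1/\sigma)$ evaluated at $\sigma=\tau/s-1$.

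Put $D_j:=\|c_j-x_{\rm d}\|$ and $R_j:=r_j+\tau/2$. We use the following variant of the potential of [3]:
$$\phi(x):=\tfrac12\|x-x_{\rm d}\|^2+\beta(d_0(x))+\sum_{j=1}^M\kappa_j\beta(d_j(x)),\qquad\kappa_j:=\frac{D_j+R_j}{|\beta'(\tau/2)|}.\tag{2}$$

**Proposition 2.** *Every connected open set $\mathcal F$ has an admissible potential. In a sphere world, (2) is admissible, and its critical points are $x_{\rm d}$ and*
$$p_j=c_j+\frac{R_j}{D_j}(c_j-x_{\rm d}),\qquad j=1,\dots,M.$$

*Proof.* Take a smooth $P:\mathcal F\to\mathbb R_{\ge0}$ with compact sublevel sets [22, Prop. 2.28]. By Sard's theorem, $x\mapsto x+\nabla P(x)$ has a regular value $a$. Then $\phi_a:=\frac12\|x-a\|^2+P$ has compact sublevel sets and nondegenerate critical points.

Let $p$ be a global minimizer of $\phi_a$, and let $B(p,r)\subset\mathcal F$ contain no other critical point. Subtract $c\,\chi(\|x-p\|/r)$ from $\phi_a$. This term is locally constant outside a compact shell on which $\nabla\phi_a\ne0$. For small $c>0$, the critical points and their Hessians are therefore unchanged, and $p$ becomes the only global minimizer. Subtracting the minimum value and composing with $T_p^1$ gives an admissible potential.

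The function (2) is smooth, has compact sublevel sets and vanishes only at $x_{\rm d}$. Where all $d_j>\tau$, its gradient is $x-x_{\rm d}$. Where $d_0\le\tau$,
$$x^\top\nabla\phi\ge\|x\|(\|x\|-\|x_{\rm d}\|)>0 .$$
Where $d_j\le\tau$ with $j\ge1$, write $x=c_j+R\nu$ with $\|\nu\|=1$. Then
$$\nabla\phi=c_j-x_{\rm d}+\big(R+\kappa_j\beta'(R-r_j)\big)\nu .$$
The coefficient of $\nu$ is at most $R<D_j$. Hence the gradient vanishes exactly when this coefficient equals $-D_j$ and $\nu=(c_j-x_{\rm d})/D_j$. The coefficient increases strictly with $R$ and equals $-D_j$ at $R=R_j$, which gives $p_j$. The Hessian at $p_j$ has the radial eigenvalue $1+\kappa_j\beta''(\tau/2)>0$ and the tangential eigenvalue $-D_j/R_j<0$. ∎

Fix now any admissible potential $\phi$. Its critical points do not accumulate in $\mathcal F$, so they form a finite or infinite list $p_0=x_{\rm d},p_1,p_2,\dots$. For $j\ge1$, choose disjoint balls $B_j:=B(p_j,\varepsilon_j)\subset\mathcal F\setminus\{x_{\rm d}\}$ with $0<\varepsilon_j\le1/j$. This family is locally finite in $\mathcal F$.

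We introduce a scalar controller state $z$ and define
$$\zeta(y):=\sum_{j\ge1}j\,\chi\!\left(\frac{\|y-p_j\|}{\varepsilon_j}\right),\qquad
H_z:=\begin{cases}T_{p_j}^{\chi(3(z-j))},&|z-j|\le\frac13\text{ for an index }j\ge1,\\ \text{identity},&\text{otherwise},\end{cases}$$
as well as
$$\Psi(x,z):=\big(H_z(x),\;z-\zeta(H_z(x))\big),\qquad\Phi(y,s):=\phi(y)+\tfrac12s^2.\tag{3}$$
The function $\Phi$ has compact sublevel sets in $\mathcal F\times\mathbb R$. Its critical points are $q_j:=(p_j,0)$, and they are nondegenerate. The next result shows that, in the coordinates $(x,z)$, all of them lie at the goal position.

**Proposition 3.** *The map $\Psi$ is a diffeomorphism of $\mathcal F\times\mathbb R$. Near $(x_{\rm d},j)$ it is the translation that takes $(x_{\rm d},j)$ to $q_j$. For each compact $\mathcal K\subset\mathcal F\times\mathbb R$ there is a constant $L$ such that*
$$\|x-x_{\rm d}\|\le L\,\|\nabla\Phi(\Psi(x,z))\|\qquad\text{for all }(x,z)\in\mathcal K.\tag{4}$$

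*Proof.* The formula $H_z=T_{p_j}^{\chi(3(z-j))}$ is valid throughout $|z-j|<\frac23$, so $H_z(x)$ is smooth in $(x,z)$. The map $\Psi$ is the composition of $(x,z)\mapsto(H_z(x),z)$ and $(y,z)\mapsto(y,z-\zeta(y))$. Both are smooth bijections with invertible block-triangular Jacobians.

Near $(x_{\rm d},j)$, including the case $j=0$, we have $H_z(x)=x+p_j-x_{\rm d}$ and $\zeta(H_z(x))=j$. This proves the second claim.

The zeros of $\nabla\Phi\circ\Psi$ are thus the points $(x_{\rm d},j)$, and $\mathcal K$ contains finitely many of them. At each one, the Jacobian of $\nabla\Phi\circ\Psi$ is the invertible matrix $\nabla^2\Phi(q_j)$, so (4) holds on an open neighborhood. On the rest of $\mathcal K$, the gradient is bounded away from zero and $\|x-x_{\rm d}\|$ is bounded. ∎

We can now state the controller. Define reference velocities $v_{\rm d}\in\mathbb R^n$ for $x$ and $w_{\rm d}\in\mathbb R$ for $z$, together with the velocity error $e$, by
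$$\begin{bmatrix}v_{\rm d}\\ w_{\rm d}\end{bmatrix}:=-D\Psi(x,z)^{-1}\nabla\Phi(\Psi(x,z)),\qquad e:=v-v_{\rm d}.\tag{5}$$
Let $J:=\partial\Psi/\partial x\in\mathbb R^{(n+1)\times n}$, which has full column rank. With two further states $\rho>0$ and $\hat b\in\mathbb R^n$, the control law is
$$u:=\omega(v)\,\eta,\qquad\eta:=\hat b-\frac e\rho,\tag{6}$$
and the controller states evolve by
$$\dot z=w_{\rm d},\qquad\dot\rho=-\|Je\|^2,\qquad\dot{\hat b}=-\hat b+\chi(\rho\|\eta\|^2)\,\eta.\tag{7}$$

The state $\rho$ is the remaining budget for the integral of $\|Je\|^2$, and its reciprocal is the feedback gain. The state $\hat b$ provides integral action, since $\dot{\hat b}=-e/\rho$ when $\rho\|\eta\|^2\le\frac12$. The controller is smooth on the whole state space
$$\mathcal X:=\{(x,v,z,\rho,\hat b)\in\mathcal F\times\mathbb R^n\times\mathbb R\times\mathbb R_{>0}\times\mathbb R^n\}.$$
We write $q:=\Psi(x,z)$ and $V:=2\Phi(q)+\rho$.

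**Theorem 1.** *Let $\mathcal F$ be open and connected, let $\phi$ be admissible, and let (1) satisfy Assumption 1. For every initial condition in $\mathcal X$, every maximal solution of (1), (5)–(7) is defined on $[t_0,\infty)$ and has the following properties.*

1. *$x(t)\in\mathcal F$ for all $t\ge t_0$, and $(x(t),v(t))\to(x_{\rm d},0)$.*
2. *If $V(t_0)\le V_0$, then*
$$x(t)\in K\ \text{ for all }t\ge t_0,\qquad\int_{t_0}^\infty\big(\|x-x_{\rm d}\|^2+\|v\|^2\big)\,dt\le C,$$
*where the compact set $K\subset\mathcal F$ and the constant $C$ depend only on $\phi$, $\Psi$ and $V_0$.*
3. *The states $x,v,z,\rho,\hat b$ and the input $u$ are bounded.*
4. *If Assumption 2 also holds, then the gain $1/\rho$ is bounded.*

*Proof.* Consider a maximal solution in $\mathcal X$, defined on $[t_0,t_{\max})$.

*Step 1: bounds that do not involve the plant.* By (5) and (7),
$$\dot q=-\nabla\Phi(q)+Je .$$
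Hence $\dot\rho=-\|\dot q+\nabla\Phi(q)\|^2$, and
$$\dot V=2\nabla\Phi(q)^\top\dot q-\|\dot q+\nabla\Phi(q)\|^2=-\|\nabla\Phi(q)\|^2-\|\dot q\|^2.\tag{8}$$
It follows that $(x,z)$ stays in the compact set $\mathcal K:=\Psi^{-1}(\{2\Phi\le V_0\})$. Let $K$ be the projection of $\mathcal K$ to $\mathcal F$. Integrating (8) and the equation for $\rho$ gives
$$\int_{t_0}^{t_{\max}}\big(\|\nabla\Phi(q)\|^2+\|\dot q\|^2\big)dt\le V_0,\qquad\int_{t_0}^{t_{\max}}\|Je\|^2dt\le\rho(t_0).\tag{9}$$
We have $(v,\dot z)=D\Psi^{-1}\dot q$, and $D\Psi^{-1}$ is bounded on $\mathcal K$. Together with (4), this yields
$$\int_{t_0}^{t_{\max}}\big(\|x-x_{\rm d}\|^2+\|v\|^2+\dot z^2\big)dt\le C,\tag{10}$$
where $C$ depends only on $\phi$, $\Psi$ and $V_0$.

From now on, $\gamma,\Gamma,\alpha$ are the constants of Assumption 1 for $K$. We also fix $\sigma_1,\sigma_2>0$ such that $\sigma_1I\preceq J^\top J\preceq\sigma_2I$ on $\mathcal K$.

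*Step 2: the budget is not exhausted in finite time.* Put $k:=1/\rho$, so that $\dot k=k^2\|Je\|^2\ge0$. The forcing term $\chi(\rho\|\eta\|^2)\eta$ in (7) has norm at most $\sqrt k$. Since $k$ is nondecreasing, variation of constants gives
$$\|\hat b\|\le c_0\sqrt k,\qquad c_0:=\max\big\{1,\ \|\hat b(t_0)\|\sqrt{\rho(t_0)}\big\}.\tag{11}$$
The velocity error satisfies
$$\dot e=\omega G\eta+\Delta,\qquad\Delta:=-Gf-\dot v_{\rm d},\qquad\dot v_{\rm d}=\frac{\partial v_{\rm d}}{\partial x}v+\frac{\partial v_{\rm d}}{\partial z}\dot z.\tag{12}$$
On $\mathcal K$, $\|\dot v_{\rm d}\|$ is bounded by a multiple of $1+\|v\|\le2\omega$. Thus $\|\Delta\|\le\theta\omega$ for a constant $\theta>0$. With $c_1:=\Gamma c_0+\theta\sqrt{\rho(t_0)}$, we obtain
$$\tfrac12\tfrac{d}{dt}\|e\|^2\le\omega\,\|e\|\big(c_1\sqrt k-\gamma k\|e\|\big).$$
The right-hand side is nonpositive when $\|e\|\ge c_1\sqrt{\rho(t_0)}/\gamma$. By (F1), $e$ is bounded. Therefore $v$ is bounded, and $1\le\omega\le\bar\omega$ along the solution for some $\bar\omega$.

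Using $2c_1\sqrt k\|e\|\le\gamma k\|e\|^2+c_1^2/\gamma$, we get
$$\tfrac{d}{dt}\|e\|^2\le-\gamma k\|e\|^2+c_2,\qquad c_2:=\bar\omega c_1^2/\gamma.\tag{13}$$
On the other hand, $\frac{d}{dt}\ln k=k\|Je\|^2\le\sigma_2k\|e\|^2$. Consequently,
$$\frac{d}{dt}\Big(\|e\|^2+\frac{\gamma}{\sigma_2}\ln k\Big)\le c_2 .$$
If $t_{\max}$ were finite, then $k$ would be bounded, and so would $\hat b$ by (11). The solution would stay in a compact subset of $\mathcal X$, contradicting maximality. Hence $t_{\max}=\infty$, and Step 1 proves item 2.

*Step 3: convergence.* By (9) and (10), the functions $\|x-x_{\rm d}\|^2$, $\|\nabla\Phi(q)\|^2$ and $\|e\|^2$ are integrable. The first two have bounded derivatives, because $(x,z)\in\mathcal K$ and $v,\dot q$ are bounded. The derivative of the third is at most $c_2$ by (13). By (F2), all three tend to zero. Then $v_{\rm d}\to0$ by (5), and $v=e+v_{\rm d}\to0$. This proves item 1.

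*Step 4: boundedness of the input.* If $k$ is bounded, items 3 and 4 follow from (6) and (11). For the rest of the proof, suppose that $k\to\infty$. Then $\lambda:=\rho+\|Je\|^2$ tends to zero, and we choose $t_1$ so that $\lambda\le\gamma/6$ on $[t_1,\infty)$.

Differentiating $\eta=\hat b-ke$ and using $ke=\hat b-\eta$ gives
$$\rho\dot\eta=-\omega G\eta-\Delta+\Big[\rho\dot{\hat b}+\|Je\|^2(\eta-\hat b)\Big].\tag{14}$$
The bracket has norm at most $\lambda(\|\hat b\|+\|\eta\|)$. Let $N:=\max\{\|\hat b\|,2\|\eta\|\}$, and consider times $t\ge t_1$ at which $N>4\theta/\gamma$.

- If $N=\|\hat b\|$, then (7) gives $\frac{d}{dt}\|\hat b\|\le-\|\hat b\|+\|\eta\|\le0$.
- If $N=2\|\eta\|$, then the bracket has norm at most $\frac\gamma2\|\eta\|$. Since $\omega\ge1$, (14) gives $\rho\frac{d}{dt}\|\eta\|\le-\omega\big(\frac\gamma2\|\eta\|-\theta\big)\le0$.

By (F1), $N$ is bounded. Hence $\hat b$, $\eta$ and $u=\omega\eta$ are bounded, which proves item 3.

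*Step 5: boundedness of the gain.* We show that $k\to\infty$ contradicts Assumption 2. By Step 4, $\rho\|\eta\|^2\to0$. After increasing $t_1$, we therefore have $\dot{\hat b}=\eta-\hat b$ on $[t_1,\infty)$. Put $\tilde b:=\hat b-b$ and $\tilde\eta:=\eta-b$. By (14),
$$\dot{\tilde b}=\tilde\eta-\tilde b,\qquad\rho\dot{\tilde\eta}=-\omega G\tilde\eta-\tilde\Delta+\lambda(\tilde\eta-\tilde b),$$
where
$$\tilde\Delta:=(\omega-1)Gb-G(f-b)-\dot v_{\rm d}.$$
Along the solution, $|\omega-1|$ is bounded by a multiple of $\|v\|$, and $\|\dot v_{\rm d}\|$ by a multiple of $\|v\|+|\dot z|$. Thus (10) and Assumption 2 imply $\tilde\Delta\in L^2$.

Let $W:=\frac\rho2\|\tilde\eta\|^2+\frac\gamma2\|\tilde b\|^2$ and $S:=\|\tilde\eta\|^2+\|\tilde b\|^2$. Using $\dot\rho\le0$, $|\tilde b^\top\tilde\eta|\le S/2$ and $\lambda\le\gamma/6$, we find
$$\dot W\le-\gamma S+\frac\gamma2S+\frac{3\lambda}2S+\|\tilde\eta\|\,\|\tilde\Delta\|\le-\frac\gamma8S+\frac2\gamma\|\tilde\Delta\|^2 .$$
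Since $W\ge0$, the function $S$ is integrable. But
$$\dot k=\|J(ke)\|^2=\|J(\tilde b-\tilde\eta)\|^2\le2\sigma_2S,$$
so $k$ is bounded. This contradiction proves item 4. ∎

**Remark 1.** By item 2, the total time spent outside $B(x_{\rm d},\varepsilon)$ is at most $C/\varepsilon^2$, whatever the plant, the disturbance and the initial velocity. A smooth closed loop with an equilibrium away from the goal admits no such bound, even for its convergent solutions, since these can linger near that equilibrium for arbitrarily long. The size of the input does depend on the plant and on the initial condition.

**Remark 2.** Suppose that $z(t_0)=0$. As long as the robot avoids the balls $B_j$, which may be arbitrarily small, $\Psi$ is locally the identity. Then $z=0$ and $v_{\rm d}=-\nabla\phi(x)$, so the usual gradient reference is unchanged. Also, $V$ is nonincreasing and $\Phi\circ\Psi$ vanishes only at $(x_{\rm d},0)$. A robot that starts near $x_{\rm d}$ with small $|z|$ and $\rho$ therefore stays near $x_{\rm d}$.

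**Remark 3.** The construction uses the exact critical points of $\phi$ and a path from the goal to each of them. In a sphere world the points are given by Proposition 2, and the paths can be built from segments and arcs. Like Theorem 1 of [3], our result assumes a known map. It does not cover the locally sensed environments discussed in [3–5].

### 4.1 Persistent Disturbances and Measurement Noise

Under a persistent disturbance, the gain in Theorem 1 may diverge. If a prescribed accuracy is enough, a dead zone as in $\lambda$-tracking [23] keeps the gain bounded and also accommodates noise. For $\delta>0$, replace the equation for $\rho$ in (7) by
$$\dot\rho=-\psi(\|Je\|),\qquad\psi(s):=s^2\big(1-\chi(s/\delta)\big).\tag{15}$$
Then $\psi(s)=0$ for $0\le s\le\delta/2$ and $\psi(s)=s^2$ for $s\ge\delta$. Moreover, $s^2\le\psi(s)+\delta^2$ for all $s$.

We require $\|\nabla\phi\|$ to be bounded away from zero outside some compact subset of $\mathcal F$. The potential (2) has this property, since $\beta'(s)\to-\infty$ as $s\to0$.

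**Theorem 2.** *Let $\phi$ be an admissible potential with this property. For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $\phi$ and $\Psi$, such that the following holds. For every plant satisfying Assumption 1 and every compact $\mathcal X_0\subset\mathcal X$, there is a noise level $\bar\nu>0$ with the property below.*

*Suppose that the controller (5)–(7), modified by (15), receives $(x,v)+\nu(t)$ instead of $(x,v)$, where $\nu$ is measurable and $\|\nu(t)\|\le\bar\nu$. Then every maximal solution from $\mathcal X_0$ is defined on $[t_0,\infty)$, remains in a compact subset of $\mathcal X$, and satisfies $\|x(t)-x_{\rm d}\|\le\varepsilon$ for all large $t$. In particular, it is collision-free, and $u$ and $1/\rho$ are bounded.*

*Proof.* *Step 1: choice of $\delta$.* The critical set $\mathcal C=\{q_j\}$ of $\Phi$ is finite. For every $r>0$,
$$\mu(r):=\inf\{\|\nabla\Phi(q)\|:\operatorname{dist}(q,\mathcal C)\ge r\}>0 .$$
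Choose $r\in(0,\varepsilon]$ so that the balls $B(q_j,r)$ are disjoint subsets of $\mathcal F\times\mathbb R$ on each of which $\Psi^{-1}$ is a translation. Choose $r'\in(0,r/2)$ so that $|\Phi-\Phi(q_j)|\le r\mu(r/2)/16$ on each $B(q_j,r')$. Set $\delta:=\mu(r')/6$.

Let $\Phi_*$ be the maximum of $\Phi$ over the balls $B(q_j,r)$. Then $\Phi>\Phi_*$ implies $\|\nabla\Phi\|\ge6\delta$.

*Step 2: choice of $\bar\nu$.* Define
$$\bar\Phi:=\max_{\mathcal X_0}\big(\max\{\Phi(q),\Phi_*\}+\rho\big),\qquad\mathcal K:=\Psi^{-1}(\{\Phi\le\bar\Phi+1\}).$$
Take $\gamma,\Gamma,\sigma_2$ for this set as before, and put $e_*:=\delta/(4\sqrt{\sigma_2})$. Choose $\theta$ so that the term $\Delta$ in (12) satisfies $\|\Delta\|\le\theta\omega(v)$ whenever $(x,z)\in\mathcal K$ and $|\dot z-w_{\rm d}|\le1$. With $c_0$ from (11), set
$$c_1:=\max_{\mathcal X_0}\big(\Gamma c_0+2\theta\sqrt\rho\big),\qquad E:=\max_{\mathcal X_0}\max\big\{\|e\|,\ e_*,\ 2c_1\sqrt\rho/\gamma\big\}.$$
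The set $\mathcal S:=\{(x,v,z):(x,z)\in\mathcal K,\ \|e\|\le E+1\}$ is compact.

A superscript $\circ$ marks a quantity computed from the noisy measurement. By uniform continuity we can choose $\bar\nu$ so that, on $\mathcal S$, the measured position stays in a compact subset of $\mathcal F$ and
$$\omega^\circ\ge\frac\omega2,\qquad\|e^\circ-e\|\le\frac{\gamma e_*}{2\Gamma},\qquad\|J^\circ e^\circ-Je\|\le\frac\delta4,$$
$$|w_{\rm d}^\circ-w_{\rm d}|\le1,\qquad\Big\|\frac{\partial\Psi}{\partial z}(w_{\rm d}^\circ-w_{\rm d})\Big\|\le\frac\delta4 .$$

*Step 3: boundedness.* While $(x,v,z)\in\mathcal S$, we have
$$\dot q=-\nabla\Phi(q)+\xi,\qquad\|\xi-Je\|\le\delta/4 .$$
Let $\varsigma:=\|J^\circ e^\circ\|$. Then $\|\xi\|^2\le(\varsigma+\delta/2)^2\le2\psi(\varsigma)+\frac52\delta^2$, and therefore
$$\tfrac{d}{dt}\big(\Phi(q)+\rho\big)\le-\tfrac12\|\nabla\Phi\|^2+\tfrac12\|\xi\|^2-\psi(\varsigma)\le-\tfrac12\|\nabla\Phi\|^2+\tfrac54\delta^2 .$$
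This is negative when $\Phi+\rho>\Phi_*+\rho(t_0)$, so $\Phi(q)\le\bar\Phi$ by (F1).

The bound (11) still holds, and now $\dot e=\omega^\circ G(\hat b-ke^\circ)+\Delta$. For $\|e\|\ge e_*$ we have $e^\top Ge^\circ\ge\frac\gamma2\|e\|^2$, and hence
$$\tfrac{d}{dt}\|e\|\le\omega^\circ\big(c_1\sqrt k-\tfrac\gamma2k\|e\|\big).\tag{16}$$
By (F1), $\|e\|\le E$. The solution thus never reaches the boundary of $\mathcal S$, and these estimates hold on its whole interval of existence.

Let $\bar\psi>0$ be an upper bound for $\psi(\varsigma)$. Suppose that $\sqrt k\ge4c_1/(\gamma e_*)$ at some time. From then on there are two cases.

- If $\|e\|>e_*$, then (16) gives $\frac{d}{dt}\|e\|\le-\gamma e_*k/4$, while $\frac{d}{dt}\ln k\le\bar\psi k$.
- If $\|e\|\le e_*$, then $\varsigma\le\delta/2$, and so $\dot k=0$.

Hence $\max\{\|e\|,e_*\}+\frac{\gamma e_*}{4\bar\psi}\ln k$ is nonincreasing from that time on. It follows that $k$ is bounded in every case, and so is $\hat b$. The solution stays in a compact subset of $\mathcal X$ and is defined for all $t\ge t_0$.

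*Step 4: accuracy.* This step is an input-to-state estimate for a system with several equilibria, in the spirit of [24].

We have $\int_{t_0}^\infty\psi(\varsigma)\,dt\le\rho(t_0)$, and $\psi(\varsigma)\ge\delta^2$ whenever $\|Je\|\ge5\delta/4$. The set of such times therefore has finite measure. Since $Je$ is Lipschitz in time, eventually $\|Je\|\le3\delta/2$, and then $\|\xi\|\le2\delta$. We consider only these late times.

Outside $U:=\bigcup_jB(q_j,r')$ we have $\|\xi\|\le\|\nabla\Phi\|/3$. Thus $\|\dot q\|\le\frac43\|\nabla\Phi\|$ and
$$\tfrac{d}{dt}\Phi(q)\le-\tfrac23\|\nabla\Phi\|^2\le-\tfrac12\|\nabla\Phi\|\,\|\dot q\|.\tag{17}$$
Since $\Phi\ge0$, every stay outside $U$ is finite.

Consider an excursion outside $U$ from $B(q_i,r')$ to $B(q_j,r')$, and call it *long* if it leaves $B(q_i,r)$. A long excursion crosses the shell $r/2\le\|q-q_i\|\le r$. By (17), it lowers $\Phi$ by at least $r\mu(r/2)/4$. The choice of $r'$ then gives $\Phi(q_j)<\Phi(q_i)$.

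Because $\dot q$ is bounded, long excursions cannot accumulate in finite time. Between two consecutive ones, $q$ stays in a single ball $B(q_j,r)$. The associated critical values therefore decrease strictly, and there are only finitely many long excursions. Eventually $q$ remains in one ball $B(q_j,r)$, where $\|x-x_{\rm d}\|\le r\le\varepsilon$. ∎

## 5 Extension to Star Worlds and Multi-Robot Systems

Theorem 1 already applies to star worlds, and an explicit potential is available for them. Let $\Theta$ be a smooth diffeomorphism from a star world onto a sphere world, as constructed in [2]. Let $\phi$ be given by (2) for the goal $\Theta(x_{\rm d})$. Then $\phi\circ\Theta$ is admissible, with critical points $x_{\rm d}$ and $\Theta^{-1}(p_j)$. If $\Theta$ extends to a diffeomorphism of the closures, then the inverse of $D\Theta$ is bounded, and Theorem 2 applies as well.

Consider next finitely many spherical robots in an open workspace with a closed obstacle set. Their collision-free joint configurations form an open set.

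**Corollary 1.** *Suppose that each robot obeys (1) and satisfies Assumption 1 with $\omega=1+\|v_i\|^2$. For every collision-free goal configuration, there is a centralized smooth time-invariant controller, independent of the dynamics, under which the team converges safely to that configuration with bounded inputs. This holds for all initial velocities and for every initial configuration that can be joined to the goal by a collision-free path.*

*Proof.* Let $\mathcal F$ be the connected component of the collision-free set that contains the goal. The stacked system has a block-diagonal matrix $G$ and satisfies Assumption 1 with $\omega=1+\|v\|^2$. Apply Proposition 2 and Theorem 1. ∎

The path condition is necessary for any controller. The multi-robot scheme of [3] needs additional separation between robots, goals and obstacles, but it has the advantage of being decentralized.

## 6 Limits of Smooth Feedback

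Theorem 1 bounds the total time spent away from the goal, but not the last time at which the robot is away. It also allows the gain to diverge when Assumption 2 fails. Both restrictions are unavoidable, even for the plant $\dot x=v$, $\dot v=u+d(t)$.

Consider any controller
$$\dot w=h(x,v,w),\qquad u=\kappa(x,v,w),$$
where $h$ and $\kappa$ are locally Lipschitz on $\mathcal F\times\mathbb R^n\times\mathcal W$ and $\mathcal W$ is an open subset of a Euclidean space. The first part of the next result is a form of the classical obstruction [1, 6].

**Proposition 4.**

1. *Let $\mathcal F$ be a sphere world with $M\ge1$, let $d=0$, and let $\Sigma\subset\mathcal F$ be a sphere centered at $c_1$. Suppose that all solutions from $\Sigma\times\{0\}\times\{w_0\}$ exist and are collision-free for all $t\ge t_0$. Then, for every $T\ge t_0$, one of them satisfies $\|x(T)-x_{\rm d}\|>\|c_1-x_{\rm d}\|$.*
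2. *Let $d(t)=(-1)^{\lfloor t\rfloor}d_*$ with $\|d_*\|=1$. Then no solution with $v(t)\to0$ remains in a compact subset of $\mathcal F\times\mathbb R^n\times\mathcal W$.*

*Proof.* For item 1, the maps
$$x(t_0)\mapsto\frac{x(t)-c_1}{\|x(t)-c_1\|},\qquad t\in[t_0,T],$$
form a homotopy of maps from $\Sigma$ to the unit sphere. The first has degree one, so the last is onto. It therefore takes the value $(c_1-x_{\rm d})/\|c_1-x_{\rm d}\|$, and the corresponding solution has the stated property.

For item 2, suppose that a solution remains in a compact set. Its state is then Lipschitz in time, so $u(t)$ has a Lipschitz constant $\Lambda$. For every large integer $i$ and every $a\in(0,1)$,
$$\|v(i+a)-2v(i)+v(i-a)\|=\Big\|\int_0^a\big(\dot v(i+s)-\dot v(i-s)\big)\,ds\Big\|\ge2a-\Lambda a^2 .$$
For small fixed $a$, the right-hand side is a positive constant independent of $i$. Hence $v$ does not tend to zero. ∎

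## 7 Conclusion and Future Work

One auxiliary state suffices to move every critical point of an admissible potential to the goal position. With an adaptive gain equal to the reciprocal of an error budget, this yields safe convergence from all initial conditions by smooth time-invariant feedback. The result holds in any known connected open free space and for every fully actuated plant satisfying Assumption 1. We leave open whether the same guarantees can be obtained with local sensing or with decentralized control of a team.

## References

[1] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Adv. Appl. Math.* 11, 1990.

[2] E. Rimon and D. E. Koditschek. Exact robot navigation using artificial potential functions. *IEEE Trans. Robot. Autom.* 8, 1992.

[3] C. K. Verginis and D. V. Dimarogonas. Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics. *Automatica* 123, 2021. arXiv:2005.12599.

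[4] L. Smaili, Z. Tang, S. Berkane and T. Hamel. Dissipative avoidance feedback for reactive navigation under second-order dynamics. arXiv:2410.02903.

[5] M. Sawant and A. Tayebi. From kinematic motion planners to dynamic autonomous navigation with obstacle avoidance. arXiv:2503.17589.

[6] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.* 39, 2000.

[7] M.-A. Belabbas and J. Ko. Dynamic global feedback stabilization: why do the twist? arXiv:2404.18380.

[8] R. G. Sanfelice, M. J. Messina, S. E. Tuna and A. R. Teel. Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points. *Amer. Control Conf.*, 2006.

[9] S. Berkane, A. Bisoffi and D. V. Dimarogonas. Obstacle avoidance via hybrid feedback. arXiv:2102.02883.

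[10] M. Wang and A. Tayebi. Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance. arXiv:2305.04104.

[11] R. Montgomery and R. Sanfelice. Hybrid control, Morse theory and Ivan Kupka. Book chapter, par.nsf.gov/servlets/purl/10594194.

[12] P. Casau, R. G. Sanfelice and C. Silvestre. Robust synergistic hybrid feedback. *IEEE Trans. Automat. Control*, 2024.

[13] L. Lanza and P. Braun. Lyapunov based dynamic controller designs for reach-and-avoid problems. arXiv:2411.19607.

[14] C. K. Verginis, D. V. Dimarogonas and L. E. Kavraki. KDF: Kinodynamic motion planning via geometric sampling-based algorithms and funnel control. *IEEE Trans. Robot.* 39, 2023.

[15] C. Vrohidis, P. Vlantis, C. P. Bechlioulis and K. J. Kyriakopoulos. Prescribed time scale robot navigation. *IEEE Robot. Autom. Lett.* 3, 2018.

[16] W. Yao, H. Garcia de Marina, B. Lin and M. Cao. Singularity-free guiding vector field for robot navigation. arXiv:2012.01826.

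[17] J. Milnor. *Topology from the Differentiable Viewpoint.* University Press of Virginia, 1965.

[18] J. C. Willems and C. I. Byrnes. Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In *Analysis and Optimization of Systems*, Springer, 1984.

[19] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6, 1985.

[20] A. Ilchmann, E. P. Ryan and C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 2002.

[21] J. G. Lee and S. Trenn. Asymptotic tracking via funnel control. *IEEE Conf. Decision and Control*, 2019.

[22] J. M. Lee. *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.

[23] A. Ilchmann and E. P. Ryan. Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise. *Automatica* 30, 1994.

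[24] D. Angeli and D. Efimov. Characterizations of input-to-state stability for systems with multiple invariant sets. *IEEE Trans. Automat. Control* 60, 2015.
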